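\documentclass{article}

\usepackage{amsfonts,amsmath,amsthm,amssymb,hyperref}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\spn}{\operatorname{span}}
\algrenewcommand\algorithmicrequire{\textbf{Precondition:}}
\algrenewcommand\algorithmicensure{\textbf{Postcondition:}}

\title{A simpler proof of Yang's bound for canonical polyadic decomposition over finite fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\subsection*{Abstract}
A canonical polyadic decomposition (CPD) of rank $R$ writes a tensor as a sum of $R$ outer products of vectors.
Yang proved that for a concise $n_0\times\dots\times n_{D-1}$ tensor over a finite field $\F$, and $R\ge n_0$, one can find such a CPD or rule it out in polynomial space and in time
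$O^*\big(|\F|^{(R-n_0)\sum_{d\ge1}n_d+\min(R,\,\sum_{d\ge2}n_d)}\big)$.
The existing proofs obtain the minimum in the exponent by constructing two different solvers and running the faster one.

We prove the same theorem with one solver and no case distinction.
We read the candidate factors off the fibers of the tensors in a linear space.
Taking fibers is a linear map, and the minimum in the exponent is just the fact that the rank of a linear map is at most the dimension of its domain and of its codomain.
The proof uses only elementary linear algebra, and needs neither a rank-1 test nor a normal form for a factor matrix.

\section{Introduction}
Let $T\in\F^{n_0\times\dots\times n_{D-1}}$ be a tensor over a finite field $\F$.
A \textit{rank-$R$ canonical polyadic decomposition (CPD)} of $T$ is an expression
\[
T=\sum_{0\le r<R}(A_0)_{:,r}\otimes\dots\otimes(A_{D-1})_{:,r}
\]
with factor matrices $A_d\in\F^{n_d\times R}$, in which zero columns are allowed.
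We call $T$ \textit{concise} if, along each axis, its slices are linearly independent.

Low-rank CPDs give fast algorithms for bilinear problems, the best-known example being Strassen's matrix multiplication \cite{strassen}.
Deciding whether a rank-$R$ CPD exists is NP-complete over finite fields \cite{hastad}, and trying all factor matrices takes $O^*\big(|\F|^{R\sum_d n_d}\big)$ time.
The main result of Yang's thesis \cite[Theorem 1]{yang-thesis}, which first appeared in \cite{yang25}, is a much faster exact search:

\begin{theorem}[\cite{yang25,yang-thesis}]
\label{thm:main}
Let $\F$ be a finite field, let $T\in\F^{n_0\times\dots\times n_{D-1}}$ be concise with $D\ge2$, and let $R\ge n_0$.
There is a deterministic algorithm that returns a rank-$R$ CPD of $T$, or correctly reports that there is none, using
\[
O^*\Big(|\F|^{(R-n_0)\left(\sum_{d\ge1}n_d\right)\ +\ \min\left(R,\ \sum_{d\ge2}n_d\right)}\Big)
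\]
time and $O^*(1)$ space.
\end{theorem}

The conditions on $D$ and $R$ exclude only cases that need no search.
A vector is its own CPD, and a concise tensor has no CPD of rank $R<n_0$ (see Section \ref{sec:cpd}).

We give a simpler proof of Theorem \ref{thm:main}.
It consists of one lemma (Section \ref{sec:fibers}) and one dimension count (Section \ref{sec:cpd}), and it relies on none of the results cited below.

\section{Previous work}
\label{sec:prior-work}
The following works are closest to ours.

\begin{itemize}
\item Yang's proofs: Theorem \ref{thm:main} is proved in \cite{yang25,yang-thesis} and again in \cite[Section 3]{yang26}, which is the shortest account we know.
All three have the same plan.
They bring $A_0$ to the form $[\,I\mid C\,]$ by a change of basis, guess $R-n_0$ columns of the other factor matrices, and recover the change of basis with the faster of two solvers.
\begin{enumerate}
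\item The first tries $|\F|^R$ linear combinations and gives each to a subroutine that recognizes and factors tensors of rank at most 1.
\item The second tries all $|\F|^{\sum_{d\ge2}n_d}$ choices of factors along axes $2,\dots,D-1$ and solves a linear system for each.
\end{enumerate}
Neither solver gives the theorem alone.
With $R=n_0$, the first is too slow for shape $n^2\times n\times n$, and the second is too slow for shape $n\times n\times n\times n$.

\item Slice spaces: it is classical that tensor rank is the least number of outer products whose span contains the slices \cite[Proposition 14.45]{bcs}.
For $D=3$, Barbulescu, Detrey, Estibals and Zimmermann \cite[Proposition 1]{bdez} observed that it suffices to adjoin $R-n_0$ rank-1 matrices to the slices and to test whether the resulting space has a rank-1 basis.
In its basic form, their test checks every rank-1 matrix for membership; see Covanov's account \cite[Section 2.3]{covanov}.
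Wang \cite[Section 3.2]{wang} also searches over extensions of the slice space, and groups rank-1 matrices into linear families by fixing one factor.

\item Fibers: that a rank-1 tensor is determined by its fibers through a nonzero entry is folklore.
It is the simplest case of cross approximation \cite{gtz,gkt}.
\end{itemize}

Our outer loop is that of \cite{bdez}, and it makes the change of basis unnecessary.
From Yang we keep the linear system of the second solver and the greedy accumulation of a basis.
(Guessing part of a low-rank matrix and solving linearly for the rest is also familiar from attacks on MinRank \cite{goubin-courtois}.)

Our contribution is to take the guesses for that linear system from the image of a fiber map.
This one change removes the first solver, its rank-1 subroutine, and the choice between solvers.

\subsection{Notation}
\begin{itemize}
\item $E:=\F^{n_1\times\dots\times n_{D-1}}$ is the space containing the axis-0 slices $T_0,\dots,T_{n_0-1}$ of $T$, and $V\subseteq E$ is their span.

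\item An element of $E$ is \textit{pure} if it has the form $u_1\otimes\dots\otimes u_{D-1}$; this includes $0$.
The algorithm stores pure tensors as lists of factors.

\item A \textit{position} is an index $p=(p_1,\dots,p_{D-1})$ of an entry of a tensor in $E$.
The \textit{axis-$d$ fiber} of $x\in E$ through $p$ is the vector in $\F^{n_d}$ obtained by letting the axis-$d$ index vary and keeping the others as in $p$.

\item $O^*$ hides factors polynomial in $R$, $D$ and the number of entries of $T$.
We count field operations and stored field elements; counting bits adds a factor polynomial in $\log|\F|$.
\end{itemize}

\section{Algorithm}
The idea is easiest to see for $D=3$, where $E$ is a space of matrices.
A rank-1 matrix is a column vector times \textit{one of its own rows}.
To find the rank-1 matrices in a subspace $W$, it is therefore enough to guess a row of an element of $W$ and solve for the column.
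For each $j$, the $j$-th rows of the elements of $W$ form a linear space, of dimension at most $\dim W$ and at most $n_2$.

For general $D$, fibers take the place of rows.
For each position $p$, define the linear map
\[
\varphi_p:E\to\F^{n_2}\times\dots\times\F^{n_{D-1}}
\]
that sends a tensor to its fibers through $p$ along axes $2,\dots,D-1$.
(If $D=2$, its only value is the empty tuple.)

\subsection{Pure tensors in a subspace}
\label{sec:fibers}

\begin{lemma}
\label{lem:fibers}
Let $W\subseteq E$ be given as the span of $R$ tensors.
In $O^*\big(|\F|^{\min(R,\,\sum_{d\ge2}n_d)}\big)$ time and $O^*(1)$ space, we can find a linearly independent set $B\subseteq W$ of pure tensors whose span contains every pure tensor in $W$.
\end{lemma}
\begin{proof}
Start with $B=\emptyset$.
For each position $p$ and each $(u_2,\dots,u_{D-1})\in\varphi_p(W)$, consider the condition
\begin{equation}
\label{eq:linear}
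u_1\otimes u_2\otimes\dots\otimes u_{D-1}\in W,
\end{equation}
which is linear in $u_1$.
For each $u_1$ in a basis of its solutions, add $u_1\otimes\dots\otimes u_{D-1}$ to $B$ unless it is already in $\spn(B)$.
By linearity, $\spn(B)$ then contains this tensor for every solution $u_1$.

Let $x=a_1\otimes\dots\otimes a_{D-1}\in W$ be nonzero, and choose $p$ with $x_p\ne0$.
The axis-$d$ fiber of $x$ through $p$ is $c_da_d$, where $c_d=\prod_{e\ne d}(a_e)_{p_e}\ne0$.
So the loop visits the tuple $\varphi_p(x)=(c_2a_2,\dots,c_{D-1}a_{D-1})$.
For this tuple, $u_1=a_1/(c_2\cdots c_{D-1})$ makes the tensor in \eqref{eq:linear} equal to $x$.
Hence $x\in\spn(B)$.

Since $\varphi_p$ is linear,
\[
\dim\varphi_p(W)\le\min\Big(R,\ \sum_{d\ge2}n_d\Big).
\]
We compute a basis of $\varphi_p(W)$ and run through its linear combinations one at a time.
Each is handled by Gaussian elimination, there are $O^*(1)$ positions, and $|B|\le R$ throughout.
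This gives the time and space bounds.
\end{proof}

\subsection{CPD search}
\label{sec:cpd}
For vectors $v_r\in\F^{n_0}$ and pure $x_r\in E$, the equation $T=\sum_r v_r\otimes x_r$ says that $T_i=\sum_r(v_r)_i\,x_r$ for every $i$.
Finding a rank-$R$ CPD thus amounts to finding at most $R$ pure tensors whose span contains $V$.
The $v_r$ are then obtained by solving linear systems, and any missing terms are set to zero.
Conciseness gives $\dim V=n_0$, so there is no solution when $R<n_0$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $k:=R-n_0$.
For each $k$-tuple of pure tensors $y_1,\dots,y_k$, apply Lemma \ref{lem:fibers} to
\[
W:=\spn(T_0,\dots,T_{n_0-1},\,y_1,\dots,y_k).
\]
If $V\subseteq\spn(B)$, then $B$ is a solution, because $|B|\le\dim W\le R$.
If this never happens, report that there is no CPD.

Suppose there is a solution, say $V\subseteq U:=\spn(x_0,\dots,x_{R-1})$ with each $x_r$ pure.
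The quotient $U/V$ has dimension at most $k$ and is spanned by the images of the $x_r$, so it is spanned by $k$ of these images.
When the corresponding $x_r$ are chosen as $y_1,\dots,y_k$, we have $W=U$.
By Lemma \ref{lem:fibers}, $\spn(B)$ then contains every $x_r$, and hence contains $V$.

There are $|\F|^{k\sum_{d\ge1}n_d}$ choices for the factors of $y_1,\dots,y_k$.
We process them one at a time, reusing space, each at the cost stated in Lemma \ref{lem:fibers}.
\end{proof}

Algorithm \ref{alg:main} shows the entire procedure.

\begin{algorithm}[ht]
\caption{CPD search by fibers}
\label{alg:main}
\begin{algorithmic}[1]
\Require $T\in\F^{n_0\times\dots\times n_{D-1}}$ concise, $D\ge2$, $R\ge n_0$
\Ensure the output is a rank-$R$ CPD of $T$, or \textbf{null} if $T$ has none
\For{all pure $y_1,\dots,y_{R-n_0}\in E$}
    \State $W\gets V+\spn(y_1,\dots,y_{R-n_0})$;\quad $B\gets\emptyset$
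    \For{all positions $p$ and all $(u_2,\dots,u_{D-1})\in\varphi_p(W)$}
        \For{$u_1$ in a basis of the solutions of \eqref{eq:linear}}
            \State add $u_1\otimes\dots\otimes u_{D-1}$ to $B$ unless it is in $\spn(B)$
        \EndFor
    \EndFor
    \If{$V\subseteq\spn(B)$}
        \State \Return the CPD obtained by expressing each $T_i$ in terms of $B$
    \EndIf
\EndFor
\State \Return \textbf{null}
\end{algorithmic}
\end{algorithm}

\begin{remark}
\label{rem:finer}
The same proof gives a bound that adapts to the input.
Let $\rho:=\max_p\dim\varphi_p(V)\le n_0$.
Then $\dim\varphi_p(W)\le\rho+R-n_0$ for every $W$ that the algorithm forms.
So $R$ may be replaced by $\rho+R-n_0$ inside the minimum in Theorem \ref{thm:main}.
\end{remark}

\begin{example}
Let $D\ge3$, let $T=\sum_{0\le i<n}e_i^{\otimes D}$ be the diagonal tensor of side $n$, and let $R=n$.
The map $\varphi_p$ reads only entries whose axis-1 index is $p_1$, so it vanishes on every slice except possibly $T_{p_1}$.
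Thus $\rho\le1$, and Algorithm \ref{alg:main} tries at most $|\F|$ tuples per position.
The two solvers of Section \ref{sec:prior-work} range over $|\F|^n$ and $|\F|^{(D-2)n}$ candidates, respectively.
\end{example}

\subsection{Barriers}
We do not improve the worst-case exponent, and we make no claim about speed in practice.
In particular, the loop over positions contributes a polynomial factor of its own.
That factor can be reduced to $R$ by using only the pivot positions of a row-reduced basis of $W$, since every nonzero $x\in W$ is nonzero at one of them.

The argument needs a field, both to divide by the $c_d$ and to bound $\dim(U/V)$.
It says nothing about Yang's separate result on border CPDs over $\F[x]/(x^H)$ \cite[Theorem 2]{yang-thesis}.

\section{Conclusion}
Each term in the exponent of Theorem \ref{thm:main} comes from a bound on a dimension.
The term $(R-n_0)\sum_{d\ge1}n_d$ pays for pure generators of $U/V$, and the term $\min(R,\sum_{d\ge2}n_d)$ bounds the rank of the fiber map on $W$.
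By Remark \ref{rem:finer}, the second term can be smaller when the fiber maps have low rank on $V$.
Since that rank depends on the bases of axes $1,\dots,D-1$, it is natural to ask how much can be gained by choosing these bases well.

\end{document}
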